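# Resistance Diameter in Nearly Linear Time: A Short Proof by the Maximum Principle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The resistance diameter of a connected graph is the largest effective resistance between two of its nodes. For an unweighted graph with $n$ nodes and $m$ edges, Lu, Zhou and Zhang showed that it can be estimated within a factor $1\pm\epsilon$ in time $\widetilde O((m+nl)/\epsilon^2)$. Here $l\le n$ is the size of an approximate convex hull of a random embedding of the nodes. We give a simpler algorithm and proof, which also remove the term $nl$: the expected time is $\widetilde O(m/\epsilon^2)$, and the success probability is at least $1-1/n$. The argument rests on one observation. The resistance eccentricity of a node, minus its resistance to a fixed root, is subharmonic away from the root and has small energy. The only non-elementary result we quote is a fast linear system solver. We also give a short proof that minimizing the resistance diameter by adding edges is NP-hard.

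## KEYWORDS

Resistance diameter, Resistance eccentricity, Maximum principle, Harmonic extension, Laplacian solver

## 1 INTRODUCTION

Effective resistance measures how well two nodes are connected when all paths between them are taken into account. It is a basic tool in graph sparsification [12] and graph clustering [1]. Its maximum over all node pairs of a graph $\mathcal G$ is the resistance diameter $R(\mathcal G)$. One linear system gives the resistance of one pair, so the difficulty in computing $R(\mathcal G)$ lies in searching quadratically many pairs.

The main theorem of Lu, Zhou and Zhang [9, Theorem 4.8] gives a $(1\pm\epsilon)$-approximation of $R(\mathcal G)$ in time $\widetilde O((m+nl)/\epsilon^2)$. Their algorithm FastRD embeds the nodes in Euclidean space, computes $l$ points that approximately span the convex hull, and compares all pairs of these points. Besides a Laplacian solver, its analysis imports the Johnson–Lindenstrauss lemma, the resistance sketch of [12], and the correctness and running time of the hull algorithm of [3]. No bound better than $l\le n$ is proved there.

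We replace this geometry with two elementary facts about harmonic functions. Our algorithm repeatedly visits the node with the largest current upper bound on its eccentricity. The maximum principle shows that the upper bounds are valid, and Pythagoras' theorem shows that they cannot be far off at many visited nodes. Our contributions, for connected, undirected, unweighted graphs, are as follows.

- We prove that $O(1/\epsilon^2)$ visits suffice to find a node of eccentricity at least $(1-\epsilon)R(\mathcal G)$ (Lemmas 4.1 and 4.2).
- We obtain a randomized algorithm HarmonicRD that runs in expected time $\widetilde O(m/\epsilon^2)$ and returns a $(1\pm\epsilon)$-approximation of $R(\mathcal G)$ with probability at least $1-1/n$ (Theorem 4.4). This gives the guarantee of [9, Theorem 4.8], whatever the value of $l$, with HarmonicRD in place of FastRD. That theorem has the same probabilistic qualifications, through [9, Lemmas 4.2 and 4.3].
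- We give a short, independent proof of the other theorem of [9], the NP-hardness of minimizing the resistance diameter by edge addition (Theorem 5.2).

## 2 RELATED WORK

Spielman and Srivastava [12] combined random signs with the solver of Spielman and Teng [13] to sketch all resistances. Scanning their sketch for the largest resistance takes quadratic time. Alev, Anari, Lau and Oveis Gharan [1, Lemma 7] find a pair with resistance at least $R(\mathcal G)/3$ in time $\widetilde O(m)$ by estimating all resistances from one root. We start from the same estimates, which alone determine the diameter only up to a factor of two. The closest work to ours is [9]. Convex hulls have also been used for resistance eccentricities [8] and for the Kirchhoff index [17]. We know of no earlier $\widetilde O(m/\epsilon^2)$ bound for the resistance diameter of general graphs.

Several ideas in our search have precedents. Takes and Kosters [15] use eccentricity bounds to select nodes when computing the shortest-path diameter. Querying the maximizer of an upper bound is standard in bandit optimization [14]. Telescoping the energies of successive interpolants is familiar from greedy kernel approximation [11]. That a maximum of subharmonic functions is subharmonic is classical. Our contribution is to identify the function in Lemma 4.1, for which the interpolant is itself an upper bound and the total energy is at most $2R(\mathcal G)$.

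For edge addition, NP-hardness was proved for the algebraic connectivity by Mosk-Aoyama [10], whose reduction is adapted in [9], and for the Kirchhoff index by Kooij and Achterberg [7]. Yalamanchili and Bhaskara [16] give bicriteria approximation algorithms for minimizing the resistance diameter.

## 3 PRELIMINARIES

### 3.1 Laplacian, Energy and Resistance

Let $\mathcal G=(V,E)$ be a connected, simple, undirected, unweighted graph with $n\ge2$ nodes and $m$ edges. Let $B$ be its $m\times n$ signed incidence matrix and $L=B^\top B$ its Laplacian. We regard vectors as functions on $V$, write $e_u$ for the indicator of $u$, and read inequalities between vectors entrywise. For $g\in\mathbb R^V$,
$$(Lg)(u)=\sum_{w\sim u}\bigl(g(u)-g(w)\bigr),$$
and the *energy* of $g$ is $\mathcal E(g)=g^\top Lg=\|Bg\|_2^2$. Resistance, eccentricity and resistance diameter are defined by
$$r(u,v)=(e_u-e_v)^\top L^\dagger(e_u-e_v),\qquad \operatorname{ecc}(u)=\max_v r(u,v),\qquad R=R(\mathcal G)=\max_u\operatorname{ecc}(u).$$
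Resistance is at most path length, so $R\le n$.

Fix a root $s\in V$. Delete row and column $s$ of $L$, invert, and pad with zeros to obtain a symmetric $n\times n$ matrix $\Gamma$. Since the entries of $Lg$ always sum to zero, $L\Gamma e_v=e_v-e_s$. Hence, writing $a(u)=\Gamma_{uu}$,
$$r(u,v)=a(u)+a(v)-2\Gamma_{uv},\qquad a(u)=r(u,s)\le R. \tag{1}$$
If $g(s)=0$, then $g(u)=g^\top L\Gamma e_u$. In particular $\mathcal E(\Gamma e_u)=a(u)$, and Cauchy–Schwarz gives
$$g(u)^2\le R\,\mathcal E(g)\qquad\text{whenever } g(s)=0. \tag{2}$$

### 3.2 Harmonic Extensions

Let $s\in S\subseteq V$ and $U=V\setminus S$. The *harmonic extension* $H_Sg$ equals $g$ on $S$ and satisfies $LH_Sg=0$ on $U$. Its values on $U$ solve the positive definite system $L_{UU}x=-L_{US}g_S$, so it depends linearly on $g_S$. We use two textbook facts [5].

*Maximum principle.* If $Lg\le0$ on $U$, then $g$ attains its maximum on $S$. Indeed, all neighbors of a maximizer in $U$ are maximizers, and $\mathcal G$ is connected. Applying this to $\pm H_Sg$ shows that, for every $g$,
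$$\|H_Sg\|_\infty\le\max_{u\in S}|g(u)|. \tag{3}$$

*Pythagoras' theorem.* Since $g-H_Sg$ vanishes on $S$ and $LH_Sg$ vanishes on $U$, these vectors are orthogonal. Thus
$$\mathcal E(g)=\mathcal E(H_Sg)+\mathcal E(g-H_Sg). \tag{4}$$

### 3.3 Linear System Solver

We count arithmetic operations, and $\widetilde O(\cdot)$ hides powers of $\log n$. Write $\|x\|_M=\sqrt{x^\top Mx}$.

LEMMA 3.1 (Spielman and Teng [13]). *Let $M$ be a symmetric, diagonally dominant, positive definite matrix of order at most $n$ with $O(m)$ nonzero entries. Given $b$ and $\delta\in(0,1/2)$, one can compute $\tilde x$ with $\|\tilde x-M^{-1}b\|_M\le\delta\|M^{-1}b\|_M$ in expected time $\widetilde O(m\log(1/\delta))$.*

We apply this with $M=L_{UU}$, extending $x=M^{-1}b$ and $\tilde x$ by zero on $S$. By (2), $\mathcal E(x)=b^\top x\le\|b\|_1\sqrt{R\,\mathcal E(x)}$, so $\mathcal E(x)\le R\|b\|_1^2$. Using (2) again,
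$$\|x\|_\infty\le R\|b\|_1,\qquad \|\tilde x-x\|_\infty\le\delta R\|b\|_1. \tag{5}$$
A *$\tau$-solve* is a call with $\delta=\tau/(1+\|b\|_1)$. Its error is at most $\tau R$ in every entry.

## 4 ALGORITHM FOR COMPUTING RESISTANCE DIAMETER

We first describe the search in terms of exact quantities, and then implement it. The proofs are in Appendices A–D.

### 4.1 Eccentricity as a Subharmonic Function

By (1), $\operatorname{ecc}=a+f$, where
$$f(u)=\max_{v\in V}\bigl(a(v)-2\Gamma_{uv}\bigr). \tag{6}$$
Once $a$ is known, one value $f(u)$ costs one linear system, namely the one for $\Gamma e_u$. We want to maximize $a+f$ using few such values.

LEMMA 4.1. *The function $f$ satisfies $Lf\le 2e_s$ and $\mathcal E(f)\le2R$.*

### 4.2 Search Based on Harmonic Extensions

The first inequality of Lemma 4.1 makes every harmonic extension of $f$ an upper bound on $f$. The second limits how often this bound can need a large correction. The slack $\gamma$ below will absorb numerical errors.

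LEMMA 4.2. *Let $T\ge1$, $\gamma\ge0$, and let $u_0=s,u_1,\dots,u_T$ be nodes. For $1\le t\le T+1$, put $S_t=\{u_0,\dots,u_{t-1}\}$ and $h_t=H_{S_t}f$. Suppose that*
$$a(u_t)+h_t(u_t)\ge\max_u\bigl(a(u)+h_t(u)\bigr)-\gamma\qquad(1\le t\le T).$$
*Then*
$$\max_{1\le t\le T}\operatorname{ecc}(u_t)\ge\Bigl(1-\sqrt{2/T}\Bigr)R-\gamma .$$

### 4.3 Fast Algorithm Based on the Solver

It remains to estimate $a$. We use the random signs of [12] and a median of means, as in [2].

LEMMA 4.3. *Let $\eta\in(0,1)$, $\tau=\eta/(10mn)$ and $q=\lceil32/\eta^2\rceil$, and let $p$ be the least odd integer with $p\ge16\ln n$. Draw $p$ groups of $q$ vectors $\xi\in\{\pm1\}^m$, uniformly and independently. For each $\xi$, compute an approximation $\tilde z$ of $z=\Gamma B^\top\xi$ by a $\tau$-solve. Let $\tilde a(u)$ be the median of the $p$ group averages of $\tilde z(u)^2$. Then $\|\tilde a-a\|_\infty\le\eta R$ with probability at least $1-1/n$.*

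---

**Algorithm 1:** HarmonicRD$(\mathcal G,\epsilon)$

**Input:** A connected graph $\mathcal G$ and $\epsilon\in(0,1)$

**Output:** An estimate $\hat R$ of $R(\mathcal G)$

1. If $\epsilon<1/n$, compute $R(\mathcal G)$ by matrix inversion and return it.
2. Set $\eta=\epsilon/10$, $\tau=\eta/(10mn)$, $T=\lceil2/\eta^2\rceil$ and $u_0=s$.
3. Compute $\tilde a$ as in Lemma 4.3.
4. For $t=0,\dots,T$:
   - Compute $\tilde x\approx\Gamma e_{u_t}$ by a $\tau$-solve, and set $\tilde f(u_t)=\max_v(\tilde a(v)-2\tilde x(v))$.
   - Compute $\tilde h_{t+1}\approx H_{\{u_0,\dots,u_t\}}\tilde f$ by a $\tau$-solve.
   - Let $u_{t+1}$ be a maximizer of $\tilde a+\tilde h_{t+1}$.
5. Return $\hat R=\max_{0\le t\le T}\bigl(\tilde a(u_t)+\tilde f(u_t)\bigr)$.

---

THEOREM 4.4. *For every connected, simple, undirected, unweighted graph $\mathcal G$ and every $\epsilon\in(0,1)$, HarmonicRD runs in expected time $\widetilde O(m/\epsilon^2)$. With probability at least $1-1/n$, its output satisfies*
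$$(1-\epsilon)R(\mathcal G)\le\hat R\le(1+\epsilon)R(\mathcal G).$$

## 5 HARDNESS OF MINIMIZING RESISTANCE DIAMETER

This section is independent of Section 4. The hardness proof in [9] needs the fact that small resistance diameter forces a particular extremal graph. The inequality $R\le2/\lambda_2$ used in [9, Lemma D.5], where $\lambda_2$ is the algebraic connectivity, supplies only the converse. We keep the extremal-graph strategy of [9, 10], choose a different extremal graph, and prove both directions in Appendix E.

LEMMA 5.1. *Let $\mathcal H$ be a connected simple graph on $n\ge4$ nodes whose complement $\mathcal F$ has at least $n$ edges. Then $R(\mathcal H)\le2/(n-3)$ if and only if every component of $\mathcal F$ is a triangle.*

THEOREM 5.2. *Given a connected simple graph $\mathcal G$, an integer $k\ge0$ and a rational number $R_0$, it is NP-hard to decide whether adding at most $k$ absent edges can make the resistance diameter at most $R_0$.*

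## 6 CONCLUSION

After the resistance to a root is subtracted, resistance eccentricity becomes subharmonic away from that root and has energy at most $2R$. As a result, $O(\epsilon^{-2}\log n)$ linear systems suffice to approximate the resistance diameter with high probability, and no convex hull is needed. Our results are theoretical. We have not optimized the constants or compared HarmonicRD with FastRD experimentally.

## A PROOF OF LEMMA 4.1

**Proof.** Put $f_v(u)=a(v)-2\Gamma_{uv}$. Then $f=\max_vf_v$ and $Lf_v=2e_s-2e_v\le2e_s$. Given $u$, choose $v$ with $f(u)=f_v(u)$. Since $f\ge f_v$ at every neighbor of $u$,
$$(Lf)(u)\le(Lf_v)(u)\le2e_s(u).$$
Moreover $f\ge f_s=0$. Therefore $\mathcal E(f)=f^\top Lf\le2f(s)=2\operatorname{ecc}(s)\le2R$. $\square$

## B PROOF OF LEMMA 4.2

**Proof.** The function $f-h_t$ vanishes on $S_t$, and $L(f-h_t)\le0$ outside $S_t$ by Lemma 4.1. The maximum principle gives $h_t\ge f$, so $\max(a+h_t)\ge\max(a+f)=R$. With $\Delta_t=h_t(u_t)-f(u_t)$, the hypothesis yields
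$$\operatorname{ecc}(u_t)=a(u_t)+h_t(u_t)-\Delta_t\ge R-\gamma-\Delta_t .$$

Since $h_{t+1}$ agrees with $f$ on $S_t\cup\{u_t\}$, we have $H_{S_t}h_{t+1}=h_t$, and $h_{t+1}-h_t$ equals $0$ at $s$ and $-\Delta_t$ at $u_t$. By (2) and (4),
$$\Delta_t^2\le R\,\mathcal E(h_{t+1}-h_t)=R\bigl(\mathcal E(h_{t+1})-\mathcal E(h_t)\bigr).$$
Summing, and using (4) and Lemma 4.1, we get
$$\sum_{t=1}^T\Delta_t^2\le R\,\mathcal E(h_{T+1})\le R\,\mathcal E(f)\le2R^2 .$$
Hence $\Delta_t\le R\sqrt{2/T}$ for some $t$. $\square$

## C PROOF OF LEMMA 4.3

**Proof.** Fix $u$ and put $c=B\Gamma e_u$. Then $z(u)=c^\top\xi$ and $\|c\|_2^2=\mathcal E(\Gamma e_u)=a(u)$. So $z(u)^2$ has mean $a(u)$ and variance $4\sum_{i<j}c_i^2c_j^2\le2R^2$. By Chebyshev's inequality, a group average of $z(u)^2$ misses $a(u)$ by more than $\eta R/2$ with probability at most $8/(q\eta^2)\le1/4$. The median misses by this much only if at least half of the groups do. By Hoeffding's inequality [4], this has probability at most $e^{-2p(1/4)^2}\le n^{-2}$. A union bound over $u$ gives failure probability at most $1/n$.

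Finally, $\|B^\top\xi\|_1\le2m$, so $\|z\|_\infty\le2mR$ by (5). Replacing $z$ by $\tilde z$ therefore changes each square, and hence each average and median, by at most $\tau R(4mR+\tau R)\le5mn\tau R=\eta R/2$. $\square$

## D PROOF OF THEOREM 4.4

**Proof.** If $\epsilon<1/n$, the exact computation takes time $O(n^3)=O(m/\epsilon^2)$. Otherwise the algorithm makes $O(\epsilon^{-2}\log n)$ solves and does $\widetilde O(m)$ further work per solve. By (5), the entries of $\tilde a$ and $\tilde f$, and hence all right-hand sides, are polynomially bounded in $n$. So is $1/\tau$. Each solve thus takes expected time $\widetilde O(m)$.

Now assume $\|\tilde a-a\|_\infty\le\eta R$, which holds with probability at least $1-1/n$ by Lemma 4.3. By (6), $\tilde f$ is within $(\eta+2\tau)R$ of $f$ at every visited node. Let $h_t$ be the exact extension of $f$ from the nodes $u_0,\dots,u_{t-1}$ chosen by the algorithm. Linearity and (3) give $\|\tilde h_t-h_t\|_\infty\le(\eta+3\tau)R$. As $3\tau\le\eta$,
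$$\|(\tilde a+\tilde h_t)-(a+h_t)\|_\infty\le3\eta R,\qquad|\tilde a(u_t)+\tilde f(u_t)-\operatorname{ecc}(u_t)|\le3\eta R .$$
By the first bound, Lemma 4.2 applies with $\gamma=6\eta R$. Since $\sqrt{2/T}\le\eta$, the largest eccentricity among $u_0,\dots,u_T$ lies in $[(1-7\eta)R,R]$. The second bound then gives $(1-10\eta)R\le\hat R\le(1+3\eta)R$, and $10\eta=\epsilon$. $\square$

## E PROOFS OF LEMMA 5.1 AND THEOREM 5.2

**Proof of Lemma 5.1.** Let $L$ be the Laplacian of $\mathcal H$. On $\mathbf 1^\perp$ we have $L=nI-L_{\mathcal F}$. If every component of $\mathcal F$ is a triangle, the eigenvalues of $L_{\mathcal F}$ are $0$ and $3$. The nonzero eigenvalues of $L$ are then at least $n-3$, so $R(\mathcal H)\le2/(n-3)$.

Conversely, suppose $R(\mathcal H)\le2/(n-3)$. Let $\mathcal F$ have $\mu\ge n$ edges and degrees $d_u$. For an edge $uv$ of $\mathcal F$, put $b=e_u-e_v$. Cauchy–Schwarz gives
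$$4=(b^\top b)^2\le(b^\top Lb)(b^\top L^\dagger b)\le(2n-2-d_u-d_v)\,\frac{2}{n-3}, \tag{7}$$
so $d_u+d_v\le4$. Summing over the edges of $\mathcal F$ gives $\sum_ud_u^2\le4\mu$, and therefore
$$\sum_u(d_u-2)^2\le4\mu-8\mu+4n\le0 .$$
Thus $\mathcal F$ is 2-regular, and equality holds throughout (7). Equality in Cauchy–Schwarz makes $Lb$ a multiple of $b$, so no third node is adjacent to exactly one of $u$ and $v$. The other $\mathcal F$-neighbor of $u$ is therefore an $\mathcal F$-neighbor of $v$, and their component is a triangle. $\square$

**Proof of Theorem 5.2.** It is NP-complete to decide whether the nodes of a graph $\mathcal F_0$ can be partitioned into triangles [6, Problem GT11]. Adding a disjoint triangle does not change the answer. So we may assume that $\mathcal F_0$ is disconnected and has $n\ge4$ nodes, and then its complement $\mathcal G$ is connected. We may also assume that $k=|E(\mathcal F_0)|-n\ge0$, since otherwise the answer is no.

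The graphs obtained by adding at most $k$ edges to $\mathcal G$ are exactly the complements of the spanning subgraphs of $\mathcal F_0$ with at least $n$ edges. By Lemma 5.1, one of them has resistance diameter at most $R_0=2/(n-3)$ if and only if $\mathcal F_0$ has a partition into triangles. $\square$
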